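\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{\bf Optimal distributed testing against arbitrary alternatives in Gaussian models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the detection of a Gaussian mean by machines that send one bit each, when the set of alternatives is arbitrary. We express the detection threshold, up to constants that depend on the level only, through a convex minimization over priors, and we show that two votes attain it. These votes nearly match every interactive protocol that uses the same total number $B$ of bits. The largest possible gap, over all alternatives and all dimensions, is a factor of order $\log B/\log\log B$ in the local sample size.
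\end{abstract}

\section{Introduction}

When data are held by many machines, a test has to be built from the messages that the machines can afford to send. For simple hypotheses the design of such messages is a classical subject \cite{TS,Tsi}, and local likelihood ratios are the natural things to quantize. For a high-dimensional composite alternative it is much less clear what a machine should report, because the answer depends on the geometry of the alternative.

The benchmark is the normal-means model, in which machine $j\in\{1,\dots,m\}$ observes
\begin{equation}\label{model}
\mu+\sqrt{m/n}\,Z^{(j)},\qquad Z^{(j)}\stackrel{iid}{\sim}N_d(0,I_d).
\end{equation}
Szab\'o, Vuursteen and van Zanten \cite{SVZ1} tested $\mu=0$ against $\|\mu\|\ge\rho$ with one bit per machine and a public coin. They found the threshold $\rho^2\asymp\sqrt{d(m\wedge d)}/n$; see also Acharya, Canonne and Tyagi \cite{ACT}. For $m\le d$ the machines vote on a local chi-square statistic. For $m\ge d$ they vote on the sign of a common random projection. Longer messages and Sobolev alternatives were treated in \cite{SVZ2}, and unequal machines and limited coins in \cite{CN}. All these results concern Euclidean separation, possibly under a smoothness constraint. Centralized detection theory covers a far wider range of alternatives \cite{IS,ABDL}.

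This leaves two general questions. Which feature of an alternative determines its distributed threshold, and do other alternatives call for other kinds of local tests? And how much is lost by spending a communication budget on one-bit messages, instead of on long messages or interaction?

We answer both for every set of alternatives. Write $\Theta\subset\R^d$ for this set, measured in units of the local noise level, and put
\begin{equation}\label{lambda}
\lambda(\Theta)=\inf_{\pi}\Big\{\Big\|\int\theta\theta^\top d\pi(\theta)\Big\|+\iint\big(\cosh\ip{\theta}{\theta'}-1\big)\,d\pi(\theta)\,d\pi(\theta')\Big\},
\end{equation}
where $\pi$ runs over priors on $\Theta$ and the norm is the operator norm. We prove that, up to a constant factor in the signal strength, $m$ one-bit machines can detect $\Theta$ if and only if $\lambda(\Theta)\ge1/m$. The first term corresponds to a vote on a random projection. The second corresponds to a vote on one fixed local test, which needs no public coin. The two mechanisms behind the elbow of \cite{SVZ1} are therefore the only ones that are ever needed.

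The same quantity governs the total communication. If any interactive protocol detects $\Theta$ with $B$ bits in total, then $B$ one-bit machines detect it as well, once the local sample size is multiplied by $C\log B/\log\log B$. This factor cannot be improved. A constant factor suffices if $B^{1+\delta}$ machines are allowed. None of these statements involves the dimension or a bound on the norm of the signals.

The closest general results come from the theory of statistical queries. They characterize one-bit sample complexity in arbitrary models up to a polynomial, and they lose a factor exponential in $b$ for $b$-bit messages \cite{FGRVX,Fel,SVW}. Our one-bit lower bound is a version of the spectral argument used there. The new parts are the matching test and the removal of the exponential loss. Lower bounds without that loss were known for particular problems and under conditions on the likelihood ratios: see \cite{BGMNW} for sparse means, \cite{DS} for nearly uncorrelated families, \cite{DH} for tensor PCA and \cite{GHPS} for planted structures. In the centralized model, the optimized second moment was recently compared with the testing affinity by a reverse H\"older argument \cite{blocks}. Our Lemma \ref{lem:local} is a statement of that kind for tests with a small advantage.

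As in \cite{BGMNW,SVZ1}, the lower bound for general protocols rests on a strong data processing inequality, which now has to hold for an arbitrary prior. By splitting the noise in two, we bound the log-likelihood ratio of a message from both sides by Gaussian averages of functions whose variance is controlled by the information in the message. The problem then reduces to bounding an eigenvalue under the posterior. We do this by hypercontractivity and by following the posterior along Eldan's stochastic localization \cite{Eld}, with a trace potential as in \cite{LV}.

Section \ref{sec:setting} describes the testing problem. Section \ref{sec:main} contains the main results and derives the lower bounds from a few lemmas. Section \ref{sec:ex} evaluates the threshold in examples. The remaining proofs are in Sections \ref{sec:proofs}--\ref{sec:tech}.

\section{Problem setting and notation}\label{sec:setting}

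After multiplying \eqref{model} by $\sqrt{n/m}$, the machines observe independent vectors
\[
X^{(j)}=\theta+Z^{(j)},\qquad \theta=\sqrt{n/m}\,\mu .
\]
Given a nonempty set $\Theta\subset\R^d$, we test $\theta=0$ against $\theta\in\Theta$. The risk of a test $T$ is
\[
\cR(\Theta,T)=P_0(T=1)+\sup_{\theta\in\Theta}P_\theta(T=0).
\]
Replacing $\Theta$ by $s\Theta$ amounts to multiplying the local sample size by $s^2$.

We compare two classes of tests. In both, the machines may use private randomness and a public coin $U$ independent of the data. The decision is a function of $U$ and the transcript $Y$.
\begin{itemize}
\item In the class $\cT_1(m)$ of \emph{one-bit tests}, each of $m$ machines sends one bit, without seeing the other bits. This is the class studied in \cite{SVZ1}.
\item In the class $\cT(B)$ of \emph{blackboard tests}, any number of machines is available. In each of $B$ rounds, a machine selected by $U$ and the earlier bits writes one bit on a public board. The bit may depend on the board, and a machine may be selected many times.
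\end{itemize}
The class $\cT(mb)$ contains all protocols in which $m$ machines send $b$ bits each.

\subsection{Notation}

Priors are finitely supported probability measures. We write $\kappa(w)=\cosh w-1$ and, for a finitely supported measure $\nu$,
\[
\Sigma_\nu=\int\theta\theta^\top d\nu(\theta),\qquad \cE(\nu)=\iint\kappa(\ip{\theta}{\theta'})\,d\nu(\theta)\,d\nu(\theta').
\]
Thus $\lambda(\Theta)=\inf_\pi\{\|\Sigma_\pi\|+\cE(\pi)\}$. For a symmetric prior, $\cE(\pi)$ is the chi-square divergence of the mixture $P_\pi=\int P_\theta\,d\pi$ from $P_0$ at a single machine. Since $\kappa(aw)\ge a^2\kappa(w)$ for $a\ge1$,
\begin{equation}\label{scale}
\lambda(s\Theta)\ge s^2\lambda(\Theta),\qquad s\ge1 .
\end{equation}

For a function $k$ of a real variable $w$, let $[k]_\nu$ be the matrix with entries $\sqrt{\nu\{\theta\}\nu\{\theta'\}}\,k(\ip{\theta}{\theta'})$, indexed by the support of $\nu$. It represents the kernel $k(\ip{\theta}{\theta'})$ as an operator on $L^2(\nu)$. Its elementary properties are collected in Lemma \ref{lem:kernel}. The local likelihood ratio is $L_\theta(x)=\exp(\ip{\theta}{x}-\|\theta\|^2/2)$, so that $E_0L_\theta L_{\theta'}=e^{\ip{\theta}{\theta'}}$. We write $H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$, and $I_0$ denotes mutual information under $P_0$, in nats. The vector $Z$ is standard normal. The positive constants $c,C$ may change between occurrences and are universal, apart from the dependence shown in subscripts.

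\section{Main results}\label{sec:main}

\subsection{Lower bound for one-bit tests}

\begin{theorem}\label{thm:lower}
For every $\Theta$ and every $T\in\cT_1(m)$,
\[
\cR(\Theta,T)\ge1-\sqrt{12\,m\,\lambda(\Theta)} .
\]
\end{theorem}

Call a prior $\pi$ \emph{$\eta$-regular} if $\|\Sigma_\pi\|\le\eta$ and $\int\kappa(\ip{\theta}{\theta'})\,d\pi(\theta')\le\eta$ for every $\theta$ in its support. The following lemma is proved in Section \ref{sec:tech}.

\begin{lemma}\label{lem:regular}
If $\eta>4\lambda(\Theta)$, then $\Theta$ carries an $\eta$-regular prior. Every $\eta$-regular prior satisfies $\|[e^{aw}-1]_\pi\|\le3a\eta$ for $0\le a\le1$.
\end{lemma}

Total variation is at most $\sqrt2H$. Hence, for any test and any prior $\pi$ on $\Theta$,
\begin{equation}\label{lecam}
\cR(\Theta,T)\ge1-\Big(2E_U\int H^2(P_\theta^{Y|U},P_0^{Y|U})\,d\pi(\theta)\Big)^{1/2}.
\end{equation}
Our bounds on the integral will not depend on $U$, so in the lower bounds we fix $U$ and drop it from the notation.

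Let $\pi$ be $\eta$-regular. Suppose that a machine sends $1$ with probability $g(X)$, and let $p=E_0g$. If $p\in\{0,1\}$, its bit is almost surely constant. Otherwise the squared Hellinger distance for this bit is at most $(E_\theta g-p)^2/(2p(1-p))$. Since $\Var_0g\le p(1-p)$, Lemmas \ref{lem:kernel}(d) and \ref{lem:regular} bound its $\pi$-average by $3\eta/2$. Squared Hellinger distance is subadditive over independent bits. Theorem \ref{thm:lower} follows from \eqref{lecam} as $\eta\downarrow4\lambda(\Theta)$.

\subsection{Two votes attain the lower bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Fix $\alpha\in(0,1)$. For all $d$, $m$ and $\Theta\subset\R^d$ with $\lambda(\Theta)\ge1/m$, there is a test $T\in\cT_1(m)$ with $\cR(C_\alpha\Theta,T)\le\alpha$.
\end{theorem}

By Theorems \ref{thm:lower} and \ref{thm:upper} and \eqref{scale}, the one-bit threshold for the alternative $\mu\in\rho\cA$ in model \eqref{model} is, for any set $\cA$,
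\begin{equation}\label{threshold}
\rho_{dist}^2\asymp\frac mn\,\varepsilon_m^2,\qquad \varepsilon_m=\inf\{\varepsilon>0:\lambda(\varepsilon\cA)\ge1/m\},
\end{equation}
with constants depending on $\alpha$ only.

The main ingredient of the test is the next lemma, proved in Section \ref{sec:local}. A chi-square divergence can be large because of very rare events, which a vote would miss. The lemma shows that a lower bound valid for all priors nevertheless yields a bounded test.

\begin{lemma}\label{lem:local}
Let $0<\eta\le1$ and suppose that $\cE(\pi)\ge\eta$ for every prior $\pi$ on $\Theta$. Then there is a function $\varphi:\R^d\to[0,1]$ such that
\[
E_{24\theta}\varphi-E_0\varphi\ge c\sqrt\eta\qquad\text{for all }\theta\in\Theta .
\]
\end{lemma}

We describe the test when $\lambda(\Theta)\ge2\eta$ for some $\eta\le1$. The norm $\|\Sigma_\pi\|$ is the maximum of $\tr(A\Sigma_\pi)$ over the compact convex set $\{A\succeq0:\tr A=1\}$. The function $\tr(A\Sigma_\pi)+\cE(\pi)$ is affine in $A$, and it is convex in $\pi$ by Lemma \ref{lem:kernel}(a). The minimax theorem \cite{Fan} therefore gives one matrix $A$ such that
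\[
\int\theta^\top A\theta\,d\pi(\theta)+\cE(\pi)\ge2\eta\qquad\text{for every prior $\pi$ on }\Theta .
\]
Put $\Theta_1=\{\theta\in\Theta:\theta^\top A\theta\ge\eta\}$ and $\Theta_2=\Theta\setminus\Theta_1$. Every prior on $\Theta_2$ has $\cE(\pi)\ge\eta$, so Lemma \ref{lem:local} supplies a function $\varphi$ for $\Theta_2$.

Draw the public coin $U\sim N_d(0,A)$ and form two groups of $\lfloor m/2\rfloor$ machines. They send, respectively,
\begin{equation}\label{votes}
\one\{U^\top X^{(j)}\ge0\}\qquad\text{and}\qquad \mathrm{Ber}\big(\varphi(X^{(j)})\big).
\end{equation}
The central machine rejects if, in either group, the fraction of ones is far from its null expectation. The first vote detects $24\Theta_1$ and the second detects $24\Theta_2$. Section \ref{sec:proofupper} gives the details.

\subsection{Lower bound for arbitrary protocols}

\begin{theorem}\label{thm:board}
Let $q\ge12$ be an integer and suppose that $\lambda(\Theta)<1/4$. For every $T\in\cT(B)$,
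\[
\cR(\Theta/\sqrt q,T)\ge1-C\Big(\frac{B\,\lambda(\Theta)^{1-2/q}}{q}\Big)^{1/2}.
\]
\end{theorem}

We derive the theorem from three lemmas, which are proved in Section \ref{sec:boardlemmas}. The first is due to Jayram \cite{Jay} and was applied to distributed inference in \cite{BGMNW}. Let $P^Y_{\theta,j}$ be the law of the transcript when machine $j$ has mean $\theta$ and all other machines have mean zero.

\begin{lemma}\label{lem:jayram}
For a blackboard protocol with finitely many machines,
\[
H^2(P^Y_\theta,P^Y_0)\le4\sum_jH^2(P^Y_{\theta,j},P^Y_0).
\]
\end{lemma}

The second lemma concerns one observation $X\sim N_d(\theta,I_d)$. Define the unnormalized posterior and an associated eigenvalue by
\[
d\pi_x(\theta)=L_\theta(x)\,d\pi(\theta),\qquad \Lambda(x)=\|[\sinh]_{\pi_x}\| .
\]

\begin{lemma}[Data processing for an arbitrary prior]\label{lem:sdpi}
Let $Y$ be the output of a channel with input $X$ and finitely many output values. For every prior $\pi$ and every $u>0$,
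\[
\int H^2(P_\theta^Y,P_0^Y)\,d\pi(\theta)\le\big(\|[e^{4w}-1]_\pi\|+u\big)\big(I_0(X;Y)+1\big)+(P_0+P_\pi)(\Lambda>u).
\]
\end{lemma}

The third lemma shows that this eigenvalue stays small. Such a bound is not automatic: the signals may have large norm, and then the posterior can be nearly singular with respect to the prior.

\begin{lemma}[Stability under conditioning]\label{lem:stable}
Let $q\ge12$ be an integer and $0<\eta\le1$. If the image of $\pi$ under $\theta\mapsto\sqrt q\,\theta$ is $\eta$-regular, then
\[
(E_0\Lambda^q)^{1/q}\le C_0\,\eta^{1-1/q}/q
\]
for a universal constant $C_0$.
\end{lemma}

Take $4\lambda(\Theta)<\eta\le1$. Lemma \ref{lem:regular} gives a prior $\pi$ on $\Theta/\sqrt q$ to which Lemma \ref{lem:stable} applies, with $\|[e^{4w}-1]_\pi\|\le12\eta/q$ and $\chi^2(P_\pi\|P_0)\le3\eta/q$. Choose $u=2C_0\eta^{1-2/q}/q$. Markov's inequality gives $P_0(\Lambda>u)\le2^{-q}\eta\le\eta/q$. By Cauchy--Schwarz, $P_\pi(\Lambda>u)\le(1+\sqrt3)\eta/q$. Lemma \ref{lem:sdpi} thus yields
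\begin{equation}\label{sdpi}
\int H^2(P_\theta^Y,P_0^Y)\,d\pi(\theta)\le C\,\frac{\eta^{1-2/q}}{q}\,\big(I_0(X;Y)+1\big).
\end{equation}

Now consider a test in $\cT(B)$. The machines have independent and identically distributed data, so renumbering them in order of first appearance does not change the law of the transcript under any $P_\theta$. We may therefore assume that there are $B$ machines. When all machines except $j$ have mean zero, the transcript is the output of a fixed channel with input $X^{(j)}$, and \eqref{sdpi} applies. By independence of the observations, $\sum_jI_0(X^{(j)};Y)\le B\log2$. Lemma \ref{lem:jayram} bounds the integral in \eqref{lecam} by $CB\eta^{1-2/q}/q$. Letting $\eta\downarrow4\lambda(\Theta)$ proves Theorem \ref{thm:board}.

\subsection{The price of one-bit messages}

Combining the last two theorems compares the two classes of tests. Put $\omega_B=\log B/\log\log B$.

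\begin{theorem}\label{thm:price}
Fix $\alpha\in(0,1)$. Let $B\ge16$ and suppose that $\cR(\Theta,T)\le\alpha$ for some $T\in\cT(B)$.
\begin{enumerate}[(i)]
\item Some $T'\in\cT_1(B)$ satisfies $\cR(C_\alpha\sqrt{\omega_B}\,\Theta,T')\le\alpha$.
\item For every $\delta>0$, some $T'\in\cT_1(\lceil B^{1+\delta}\rceil)$ satisfies $\cR(C_{\alpha,\delta}\Theta,T')\le\alpha$.
\end{enumerate}
The order of the factor in (i) is optimal. There are sets $\Theta_B$ such that, as $B\to\infty$,
\[
\inf_{T\in\cT(B)}\cR(\Theta_B,T)\to0\qquad\text{and}\qquad\inf_{T\in\cT_1(B)}\cR\big(\tfrac15\sqrt{\omega_B}\,\Theta_B,T\big)\to1 .
\]
\end{theorem}

The resources compared here are the total number of bits and the sample size per machine. The one-bit test may use more machines than the protocol it replaces. In particular, we do not determine the threshold for a prescribed number of machines and a prescribed message length $b>1$, which \cite{SVZ2} does for Euclidean separation.

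\section{Examples}\label{sec:ex}

The functional in \eqref{lambda} is convex and orthogonally invariant. If a finite group of orthogonal maps preserves $\Theta$, we may therefore restrict to invariant priors.

\subsection{Separation in $\ell_p$}

Let $2\le p<\infty$ and $\cA=\{\mu:\|\mu\|_p\ge1\}$. With constants depending on $p$ and $\alpha$,
\begin{equation}\label{lp}
\rho_{dist}^2\asymp\frac{d^{1/p}(m\wedge d)^{1-1/p}}{n}.
\end{equation}
The case $p=2$ is the theorem of \cite{SVZ1}.

Indeed, a prior on $\varepsilon\cA$ that is invariant under coordinate sign changes has $\|\Sigma_\pi\|\ge\varepsilon^2/d$ and, for independent draws $\theta,\theta'$,
\[
\cE(\pi)=E\prod_i\cosh(\theta_i\theta_i')-1\ge\sum_iE\kappa(\theta_i\theta'_i)\ge\sum_{k\ge1}\frac{(E\|\theta\|_{2k}^{2k})^2}{d\,(2k)!}.
\]
Since $\varepsilon^p\le\|\theta\|_2^2+\|\theta\|_{2k}^{2k}$ for $k=\lceil p/2\rceil$, we get $\lambda(\varepsilon\cA)\gtrsim(\varepsilon^2+\varepsilon^{2p})/d$.

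Conversely, put independent signs of size $a$ on a random set of $s$ coordinates. Then $\|\Sigma_\pi\|=sa^2/d$. Comparing the hypergeometric overlap with a binomial gives $\cE(\pi)\le\exp(s^2\kappa(a^2)/d)-1$. Take $(s,a)=(1,\varepsilon)$ if $\varepsilon\le1$, and $(s,a)=(\lceil\varepsilon^p\rceil,1)$ otherwise. This matches the lower bound whenever $\varepsilon^{2p}\le d$, and \eqref{threshold} gives \eqref{lp}.

\subsection{Ellipsoids and related sets}

Let $\Theta=\{\theta:(\theta_i^2)_i\in\mathcal V\}$ for a convex set $\mathcal V\subset[0,\infty)^d$. This covers ellipsoids with a weighted Euclidean ball removed, as they arise in nonparametric and inverse problems. Then
\[
\lambda(\Theta)\wedge1\asymp\inf_{v\in\mathcal V}\big(\|v\|_\infty+\|v\|_2^2\big)\wedge1 .
\]
For the lower bound, take for $v$ the diagonal of $\Sigma_\pi$ and use Lemma \ref{lem:kernel}(c). For the upper bound, use independent coordinates $\pm\sqrt{v_i}$, for which $\cE(\pi)\le e^{\|v\|_2^2/2}-1$. So the classical extremal problem \cite{IS} acquires a supremum-norm term.

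\subsection{Combinatorial alternatives}

As in \cite{ABDL}, let $\cA$ consist of the indicator vectors of a class of subsets of $\{1,\dots,d\}$. Assume that a group of permutations acts transitively on the class, so that the uniform prior is optimal. The matrix $[w]_\pi$ has nonnegative entries and constant row sums. Hence $\|\Sigma_\pi\|=\varepsilon^2E|S\cap S'|$ for independent uniform members $S,S'$ of the class, and
\[
\lambda(\varepsilon\cA)\asymp E\,e^{\varepsilon^2|S\cap S'|}-1 .
\]
For perfect matchings of a complete bipartite graph, the overlap is the number of fixed points of a random permutation. This gives $\rho_{dist}^2\asymp1/n$, so distributing the data costs only a constant. For $N$ disjoint sets of size $k$ we get $\rho_{dist}^2\asymp m\log(1+N/m)/(nk)$. Here $m\le\sqrt N$ machines are, up to a constant, no better than one of them.

\subsection{Adaptation}

If $\Theta_1,\dots,\Theta_J$ lie in mutually orthogonal subspaces and $\lambda_l=\lambda(\Theta_l)>0$, then
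\[
\frac12\sum_l\frac1{\lambda_l}\le\frac1{\lambda(\bigcup_l\Theta_l)}\le\sum_l\frac1{\lambda_l}.
\]
To see this, note that a mixture $\sum_lp_l\pi_l$ has value $\max_lp_l\|\Sigma_{\pi_l}\|+\sum_lp_l^2\cE(\pi_l)$. This is at least $\sum_lp_l^2\lambda_l$, which gives the second inequality. The choice $p_l\propto1/\lambda_l$ gives the first. The machine counts $1/\lambda_l$ of orthogonal alternatives, such as different resolution levels, therefore add up.

\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:price}}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:proofupper}

Let $M\ge2$ be an integer, to be chosen depending on $\alpha$. We first show that $24\Theta$ can be detected with risk at most $\alpha$ if $m\ge M$ and $\lambda(\Theta)\ge2M/m$. Use the votes \eqref{votes} with $\eta=M/m$.

Let $\Phi$ be the standard normal distribution function. Given $U$, the bits of the first group have mean $1/2$ under $P_0$ and mean $\Phi(24U^\top\theta/\|U\|)$ under $P_{24\theta}$. We have $E\|U\|^2=1$, and for $\theta\in\Theta_1$ the normal variable $U^\top\theta$ has variance at least $\eta$. With probability at least $1-\alpha/4$, therefore, $\|U\|^2\le8/\alpha$ and $|U^\top\theta|\ge\alpha\sqrt\eta/8$. On this event the mean differs from $1/2$ by at least $\gamma=c_\alpha\sqrt\eta$. After decreasing $c_\alpha$ if necessary, Lemma \ref{lem:local} gives the same gap in the second group for $\theta\in\Theta_2$.

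Reject if either fraction of ones differs from its null mean by at least $\gamma/2$. Each group has at least $m/3$ machines. By Chebyshev's inequality, a fraction deviates from its conditional mean by $\gamma/2$ or more with probability at most $3/(c_\alpha^2M)$. The risk is at most $\alpha/4+9/(c_\alpha^2M)$, which is below $\alpha$ for large $M$.

Now assume only that $\lambda(\Theta)\ge1/m$. If $m\ge M$, apply the above to $\sqrt2M\Theta$, using \eqref{scale}. If $m<M$, then $\lambda(\sqrt{2M}\,\Theta)\ge2$, so $M$ machines could detect $24\sqrt{2M}\,\Theta$. By sufficiency, one machine with mean $\sqrt M\theta$ can simulate $M$ independent machines with mean $\theta$, and it can send their decision. In both cases $C_\alpha=24\sqrt2M$ works. \qed

\subsection{Proof of Theorem \ref{thm:price}}

Choose $K\ge12$ with $1-C/\sqrt K>\alpha$, where $C$ is the constant of Theorem \ref{thm:board}.

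For (i), let $q=\lceil K\omega_B\rceil$. Then $B^{2/q}\le\sqrt{\log B}\le\omega_B\le q/K$. If $\lambda(\sqrt q\,\Theta)<1/B$, Theorem \ref{thm:board} would give $\cR(\Theta,T)\ge1-C/\sqrt K>\alpha$. Hence $\lambda(\sqrt{2K\omega_B}\,\Theta)\ge\lambda(\sqrt q\,\Theta)\ge1/B$, and Theorem \ref{thm:upper} applies.

For (ii), let $q=\lceil K\vee(2+2/\delta)\rceil$, so that $(1+\delta)(1-2/q)\ge1$. The same argument gives $\lambda(\sqrt q\,\Theta)\ge B^{-1-\delta}$, and Theorem \ref{thm:upper} applies again.

For optimality we use voting on the largest coordinate, a scheme studied for support recovery in \cite{AKN}. Put
\[
d=\lceil B\log B\rceil,\quad D=\log d,\quad t=\sqrt{2D},\quad a=\frac{4\log D}{t},\quad\Theta_B=\{ae_1,\dots,ae_d\}.
\]
Let $\lfloor B/\lceil\log_2d\rceil\rfloor\asymp d/D^2$ machines each send the index of their largest coordinate. Reject if some index receives at least $D$ votes. Under the null each count is binomial with mean at most one, so the type one error is at most $d/\lceil D\rceil!\to0$. Under $ae_i$, a machine sends $i$ with probability at least
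\[
\tfrac12\big(1-\Phi(t-a)\big)\gtrsim\frac{e^{at}}{td}\asymp\frac{D^{7/2}}{d},
\]
because the other coordinates all stay below $t$ with probability at least $1/2$. The count of $i$ is binomial with mean at least $cD^{3/2}$, so the type two error also tends to zero.

Finally, $a'=\sqrt{\omega_B}\,a/5$ satisfies $(a')^2=(8/25+o(1))\log\log B$. The uniform prior gives
\[
\lambda\big(\tfrac15\sqrt{\omega_B}\,\Theta_B\big)\le e^{(a')^2}/d=o(1/B),
\]
and Theorem \ref{thm:lower} completes the proof. \qed

\section{The lemma for Theorem \ref{thm:upper}}\label{sec:local}

\begin{proof}[Proof of Lemma \ref{lem:local}]
The $[0,1]$-valued functions form a weak-$*$ compact subset of $L^\infty(P_0)$, and each $\theta$ imposes a closed constraint. So we may assume that $\Theta$ is finite.

\emph{Step 1: the test.} The minimum of $\cE$ over priors on $t\Theta$ is continuous in $t$ and vanishes at $t=0$. Choose $t\in(0,1]$ at which it equals $\eta$, and let $\pi$ be a minimizer, symmetrized under $v\mapsto-v$. Symmetrization does not change the even function
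\[
u(\theta)=\int\kappa(\ip{\theta}{v})\,d\pi(v).
\]
The first-order conditions give $u\ge\eta$ on $t\Theta$, hence on $\Theta$, and $u=\eta$ on the support of $\pi$. By Lemma \ref{lem:kernel}, $\|[\kappa]_\pi\|\le\eta$ and $\|[\sinh]_\pi\|\le\sqrt{2\eta}+\eta\le3\sqrt\eta$.

For a function $h$, put $\ell_h=\int h(v)L_{v/2}\,d\pi(v)$. Then $E_0\ell_h=\int h\,d\pi$, and $\ell_h$ is even or odd when $h$ is. Symmetry of $\pi$ and Lemma \ref{lem:kernel}(a) give
\begin{equation}\label{moments}
\Var_0\ell_h\le\eta\int h^2d\pi\quad(h\text{ even}),\qquad E_0\ell_h^2\le\sqrt\eta\int h^2d\pi\quad(h\text{ odd}).
\end{equation}
For a large universal constant $K$, define
\[
\xi=\frac{\ell_1-1}{K\sqrt\eta},\qquad\varphi=\frac{1+\tanh\xi}{2}.
\]
The function $\ell_1$ is even and convex. By Anderson's inequality \cite{And}, $s\mapsto E_{s\theta}\varphi$ is nondecreasing for $s\ge0$. After shrinking $\theta$, it is therefore enough to treat vectors with $u(\theta)=\eta$.

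\emph{Step 2: the effect of the signal.} Write $w=\ip{\theta}{v}$ and $J=\one\{|w|\le1\}$, as functions of $v$. Consider the following functions, evaluated at $Z$:
\[
D=\ell_{J\kappa(12w)},\qquad O=\ell_{J\sinh(12w)},\qquad N=\ell_{1-J},\qquad Q=\ell_{(1-J)e^{12w}} .
\]
Let $R=Q\wedge8\eta$ and $\Delta=D+R+O-N$. Since $L_{v/2}(Z+24\theta)=e^{12w}L_{v/2}(Z)$,
\begin{equation}\label{shift}
\ell_1(Z+24\theta)=\ell_1(Z)+D+Q+O-N\ge\ell_1(Z)+\Delta .
\end{equation}
We have $\int\kappa(w)\,d\pi=\eta$ and $1-J\le2\kappa(w)$. The functions $J\kappa(12w)$, $J\kappa(12w)^2$ and $J\sinh^2(12w)$ are all at most $C\kappa(w)$. So \eqref{moments} yields
\begin{equation}\label{bounds}
EN\le2\eta,\qquad E(D+R)^2\le C\eta^2,\qquad E\Delta^2\le C\eta^{3/2},\qquad E_0\xi^2\le K^{-2}.
\end{equation}

\emph{Step 3: we show that $E(D+R)\ge4\eta$.} Both variables are nonnegative. If $\int J\kappa(w)\,d\pi\ge\eta/2$, then $ED\ge72\eta$ and we are done. Otherwise $\int_{w>1}\kappa(w)\,d\pi\ge\eta/4$ by symmetry. Then for some integer $k\ge1$ the set $S=\{k<w\le k+1\}$ satisfies $\int_S\kappa(w)\,d\pi\ge2^{-k}\eta/4$. As $\kappa(w)\le e^{k+1}/2$ on $S$ and $\pi(w>1)\le\eta$, its mass $p=\pi(S)$ obeys
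\[
\eta e^{-4k}\le p\le\eta .
\]
The function $f=p^{-1}\int_SL_v\,d\pi(v)$ has mean one. From $e^x\le2+2\kappa(x)$ and $\|[\kappa]_\pi\|\le\eta$ we get $E_0f^2\le2+2\eta/p\le4\eta/p$. H\"older's inequality gives $(E_0\sqrt f)^2\ge1/E_0f^2$. In the notation of Lemma \ref{lem:classical}, $\mathsf S_{1/2}f=\ell_{\one_S}/p$, so part (b) of that lemma gives $E_0[p/\ell_{\one_S}]\le4\eta/p$. Since $Q\ge e^{12k}\ell_{\one_S}$,
\[
E[1/Q]\le e^{-12k}\,\frac{4\eta}{p^2}\le\frac{4e^{-4k}}{\eta}\le\frac1{8\eta}.
\]
Thus $E[1/R]\le1/(4\eta)$, and $ER\ge4\eta$ by Jensen's inequality.

\emph{Step 4: conclusion.} We have $|\tanh''|\le1$ and $1-|x|\le\tanh'(x)\le1$. Also $E[\tanh'(\xi)O]=0$, because $\xi$ is even and $O$ is odd. By \eqref{shift}, Taylor's formula, \eqref{bounds} and Step 3,
\[
2(E_{24\theta}\varphi-E_0\varphi)\ge\frac{E[\tanh'(\xi)\Delta]}{K\sqrt\eta}-\frac{E\Delta^2}{2K^2\eta}\ge\frac{4\eta-C\eta/K-2\eta}{K\sqrt\eta}-\frac{C\sqrt\eta}{K^2}.
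\]
The constant $C$ does not depend on $K$. For $K=2C$ the right-hand side is $\sqrt\eta/K$.
\end{proof}

\section{Lemmas for Theorem \ref{thm:board}}\label{sec:boardlemmas}

\subsection{Proof of Lemma \ref{lem:jayram}}

We recall Jayram's argument. Add silent machines until their number is a power of two. Given the data, the probability of a transcript is a product with one factor per machine. Consequently there are functions $F_j\ge0$ such that, when exactly the machines in a set $S$ have mean $\theta$, the likelihood ratio of the transcript is $\prod_{j\in S}F_j$.

Let $v_S=\prod_{j\in S}\sqrt{F_j}$, a unit vector in $L^2(P_0^Y)$, and let $h(S)=1-\ip{v_S}{1}$ be the corresponding squared Hellinger distance. For disjoint $S,S'$ we have $\ip{v_S}{v_{S'}}=1-h(S\cup S')$. For a partition into $k$ blocks $S_1,\dots,S_k$, it follows that
\[
0\le\Big\|\sum_i(v_{S_i}-1)\Big\|^2=2k\sum_ih(S_i)-\sum_{i\ne l}h(S_i\cup S_l).
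\]
Merging the blocks along a uniformly random perfect matching therefore multiplies $\sum_ih(S_i)$ by at most $k/(k-1)$ in expectation. Start from singletons and repeat until one block remains. The total factor is at most $\prod_{l\ge1}(1-2^{-l})^{-1}<4$. \qed

\subsection{Proof of Lemma \ref{lem:sdpi}}

Append the flag $\one\{\Lambda(X)>u\}$ to $Y$. This does not decrease the Hellinger distance, and it increases $I_0(X;Y)$ by at most $\log2$. From now on $Y$ denotes the extended output. We discard values of probability zero, which are the same under all $P_\theta$.

\emph{Step 1: splitting the noise.} Write $X=X'+Z'/\sqrt2$, where $X'\sim N_d(\theta,I_d/2)$ and $Z'$ is an independent standard normal vector. The function $G_y(x')=P(Y=y\mid X'=x')$ does not depend on $\theta$. It is smooth and positive, $|\log G_y|$ grows at most quadratically, and
\[
\nabla\log G_y(x')=2\big(E[X\mid X'=x',Y=y]-x'\big).
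\]
A law with mean $x'+z$ has Kullback--Leibler divergence at least $\|z\|^2$ from $N_d(x',I_d/2)$. As $X'\to X\to Y$ is a Markov chain,
\[
E_0\|\nabla\log G_Y(X')\|^2\le4I_0(X;Y\mid X')\le4I_0(X;Y).
\]
Under $P_\theta$, the conditional law of $X'$ given $(X,Y)$ is that of $(X+\theta+Z)/2$, with $Z$ independent of $(X,Y)$. Define
\[
g_{x,y}(z)=\log G_y\Big(\frac{x+z}{2}\Big),\qquad\psi_{x,y}(\theta)=Eg_{x,y}(Z+\theta),\qquad V(x,y)=\Var g_{x,y}(Z).
\]
The Gaussian Poincar\'e inequality gives
\begin{equation}\label{poincare}
E_0V(X,Y)\le\tfrac14E_0\|\nabla\log G_Y(X')\|^2\le I_0(X;Y).
\end{equation}

\emph{Step 2: two bounds on the likelihood ratio.} Let $F_y=P_\theta(Y=y)/P_0(Y=y)$. By Bayes' formula,
\[
F_y=E_0\Big[\frac{G_y(X'+\theta)}{G_y(X')}\,\Big|\,Y=y\Big],\qquad\frac1{F_y}=E_\theta\Big[\frac{G_y(X'-\theta)}{G_y(X')}\,\Big|\,Y=y\Big].
\]
Apply Jensen's inequality to each identity and integrate out $X'$ given $(X,Y)$. With $\psi=\psi_{X,Y}$, this gives
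\begin{equation}\label{sandwich}
E_0\big[\psi(2\theta)-\psi(0)\mid Y=y\big]\le\log F_y\le E_\theta\big[\psi(\theta)-\psi(-\theta)\mid Y=y\big].
\end{equation}

\emph{Step 3: averaging over the prior.} For flagged values of $y$ we use $(\sqrt a-\sqrt b)^2\le a+b$. For the others we use $(\sqrt a-\sqrt b)^2\le\frac14(a\vee b)\log^2(a/b)$, together with the left side of \eqref{sandwich} if $F_y\le1$ and the right side if $F_y>1$. By Jensen's inequality and a change of measure,
\begin{align*}
2H^2(P_\theta^Y,P_0^Y)\le{}&\tfrac14E_0\big(\psi(2\theta)-\psi(0)\big)^2+(P_0+P_\theta)(\Lambda>u)\\
&+\tfrac14E_0\Big[\one\{\Lambda(X)\le u\}\,L_\theta(X)\big(\psi(\theta)-\psi(-\theta)\big)^2\Big].
\end{align*}
Integrate over $\pi$ inside the expectations. For fixed $(x,y)$, Lemma \ref{lem:kernel}(d) applied to $g_{x,y}$ gives
\begin{align*}
\int\big(\psi_{x,y}(2\theta)-\psi_{x,y}(0)\big)^2d\pi(\theta)&\le\|[e^{4w}-1]_\pi\|\,V(x,y),\\
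\int\big(\psi_{x,y}(\theta)-\psi_{x,y}(-\theta)\big)^2d\pi_x(\theta)&\le4\Lambda(x)\,V(x,y).
\end{align*}
The lemma now follows from \eqref{poincare}. \qed

\subsection{Proof of Lemma \ref{lem:stable}}

For a random positive semidefinite matrix $M$, write $|M|_q=(E\tr M^q)^{1/q}$. Let $(\beta_t)$ be a standard Brownian motion in $\R^d$ and put
\[
d\nu_t(\theta)=e^{\ip{\theta}{\beta_t}-t\|\theta\|^2/2}\,d\pi(\theta),\qquad M_t=\Sigma_{\nu_t},\qquad N_t=[\kappa]_{\nu_t}.
\]
Then $\nu_1$ has the law of $\pi_X$ under $P_0$. By Lemma \ref{lem:kernel}(c), $(E_0\Lambda^q)^{1/q}\le|M_1|_q+|N_1|_q$. All moments below are finite because $\pi$ has finite support.

\emph{Step 1: row sums.} Let $k=q^2\kappa$. For $i\in\{1,2\}$ and $\theta$ in the support of $\pi$, set
\[
r_i(\theta,x)=\int k(\ip{\theta}{v})^i\,d\pi_x(v).
\]
Then $r_i(\theta,\theta+Z)=\int h(v)L_v(Z)\,d\pi(v)$, where $h=k(w)^ie^w$ and $w=\ip{\theta}{v}$. Put $y=q|w|$. Since $k(w)\le y^2e^{|w|}$ and $q\ge12$,
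\[
h\vee h^2\le(y^2+y^8)e^{y/2}\le C\kappa(qw).
\]
By regularity, $\int h\,d\pi$ and $\int h^2d\pi$ are at most $C\eta$. Lemma \ref{lem:classical}(a) and Lemma \ref{lem:regular} give
\begin{align}
\big(E_\theta\,r_i(\theta,X)^q\big)^{2/q}&\le\iint h(v)h(v')e^{(q-1)\ip{v}{v'}}\,d\pi(v)\,d\pi(v')\nonumber\\
&\le\Big(\int h\,d\pi\Big)^2+3\eta\int h^2d\pi\le C\eta^2.\label{rows}
\end{align}

\emph{Step 2: the matrix $N_1$.} Fix $x$. Let $D$ be the diagonal matrix with entries $r_1(\theta,x)+\eta$, and let $\Gamma=D^{-1/2}[k]_{\pi_x}D^{-1/2}$. By Lemma \ref{lem:kernel}(a) and (b), $0\preceq\Gamma\preceq I$. Lemma \ref{lem:classical}(c) and $D\succeq\eta I$ yield
\[
\tr\big([k]_{\pi_x}^q\big)\le\tr(D^q\Gamma^q)\le\tr(D^q\Gamma^2)\le\frac1\eta\int\big(r_1(\theta,x)+\eta\big)^{q-1}r_2(\theta,x)\,L_\theta(x)\,d\pi(\theta).
\]
Take the expectation under $P_0$. The factor $L_\theta$ turns it into an expectation under $P_\theta$, and H\"older's inequality with \eqref{rows} bounds the result by $(C\eta)^q/\eta$. Hence
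\begin{equation}\label{Nbound}
|N_1|_q\le C\eta^{1-1/q}/q^2 .
\end{equation}
Let $W$ be the matrix with entries $\kappa(\ip{\theta}{\theta'})$. Then $N_t$ has the same eigenvalues as the martingale $W^{1/2}\diag(\nu_t)W^{1/2}$. By convexity, $|N_t|_q\le|N_1|_q$ for $t\le1$.

\emph{Step 3: the matrix $M_1$.} We have $dM_t=\sum_iA_i\,d\beta_{t,i}$, with $A_i=\int\theta_i\,\theta\theta^\top d\nu_t$. Let $R$ be the matrix with rows $\sqrt{\nu_t\{\theta\}}\,\theta^\top$. Then $M_t=R^\top R$ and
\[
\sum_iA_i^2=R^\top[w^2]_{\nu_t}R\preceq2R^\top N_tR .
\]
For $M\succeq0$ and symmetric $A$, diagonalizing $M$ and using the weighted arithmetic-geometric mean inequality gives $\tr(M^aAM^bA)\le\tr(M^{a+b}A^2)$ for integers $a,b\ge0$. It\^o's formula and H\"older's inequality for traces now give
\begin{align*}
\frac{d}{dt}E\tr M_t^q&=\frac q2\sum_i\sum_{a=0}^{q-2}E\tr\big(M_t^aA_iM_t^{q-2-a}A_i\big)\\
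&\le q(q-1)\,E\tr\big((RR^\top)^{q-1}N_t\big)\le q(q-1)\,|M_t|_q^{q-1}|N_t|_q .
\end{align*}
Therefore $|M_1|_q\le|M_0|_q+(q-1)|N_1|_q$. Regularity and Lemma \ref{lem:kernel}(c) give $\|M_0\|\le\eta/q$ and $\tr M_0^2\le2\eta/q^2$, so $\tr M_0^q\le2\eta^{q-1}/q^q$. Together with \eqref{Nbound}, this shows that $|M_1|_q\le C\eta^{1-1/q}/q$. \qed

\section{Technical lemmas}\label{sec:tech}

\begin{lemma}\label{lem:kernel}
Let $\nu$ be a finitely supported measure on $\R^d$.
\begin{enumerate}[(a)]
\item If $k$ is entire with nonnegative Taylor coefficients, then $[k]_\nu\succeq0$.
\item If $k\ge0$ and $r(\theta)=\int k(\ip{\theta}{\theta'})\,d\nu(\theta')$, then $[k]_\nu\preceq\diag(r)$.
\item We have $\|[\sinh]_\nu\|\le\|\Sigma_\nu\|+\|[\kappa]_\nu\|$ and $\tr\Sigma_\nu^2\le2\cE(\nu)$.
\item For $g\in L^2(P_0)$,
\begin{align*}
\int(E_\theta g-E_0g)^2d\nu(\theta)&\le\|[e^w-1]_\nu\|\Var_0g,\\
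\int(E_\theta g-E_{-\theta}g)^2d\nu(\theta)&\le4\|[\sinh]_\nu\|\Var_0g .
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $\ip{\theta}{\theta'}^l$ is the Gram kernel of the tensors $\theta^{\otimes l}$. Part (b) follows from $2h(\theta)h(\theta')\le h(\theta)^2+h(\theta')^2$.

For (c), the matrices $[w]_\nu$ and $\Sigma_\nu$ have the same nonzero eigenvalues. The entrywise bound $|\sinh w-w|\le\kappa(w)$ gives the first claim, and $w^2\le2\kappa(w)$ gives the second.

For (d), the differences are the inner products of $g-E_0g$ with $L_\theta-1$ and with $L_\theta-L_{-\theta}$ in $L^2(P_0)$. These two families have Gram kernels $e^{\ip{\theta}{\theta'}}-1$ and $4\sinh\ip{\theta}{\theta'}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:regular}]
Choose $\pi_0$ with $\|\Sigma_{\pi_0}\|+\cE(\pi_0)\le\eta/4$. By Markov's inequality, the set of $\theta$ with $\int\kappa(\ip{\theta}{\theta'})\,d\pi_0(\theta')\le\eta/2$ has mass at least $1/2$. Conditioning $\pi_0$ on this set gives an $\eta$-regular prior.

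For an $\eta$-regular prior, Lemma \ref{lem:kernel} gives $\|[\kappa]_\pi\|\le\eta$ and $\|[\sinh]_\pi\|\le2\eta$, so $\|[e^w-1]_\pi\|\le3\eta$. By part (a) of that lemma, $0\preceq[e^{aw}-1]_\pi\preceq a[e^w-1]_\pi$ for $0\le a\le1$.
\end{proof}

The last lemma states the classical inequalities used above. Let $\mathsf S_rf(x)=Ef(rx+\sqrt{1-r^2}\,Z)$ be the Ornstein--Uhlenbeck operator, which satisfies $\mathsf S_rL_\theta=L_{r\theta}$.

\begin{lemma}\label{lem:classical}
\leavevmode
\begin{enumerate}[(a)]
\item (Hypercontractivity \cite{Nel}.) If $q\ge2$ and $r=(q-1)^{-1/2}$, then $(E_0|\mathsf S_rf|^q)^{2/q}\le E_0f^2$.
\item (Reverse hypercontractivity \cite{Bor}.) If $f>0$, then $E_0[1/\mathsf S_{1/2}f]\le(E_0\sqrt f)^{-2}$.
\item (Lieb--Thirring inequality \cite{LT}.) If $D,\Gamma\succeq0$ and $q\ge1$, then $\tr\big((D^{1/2}\Gamma D^{1/2})^q\big)\le\tr(D^q\Gamma^q)$.
\end{enumerate}
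\end{lemma}

\end{document}
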